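# Data Augmentation vs. Equivariant Networks: A Characterization by Online Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetry can be built into a model or shown to it through transformed data. Known equivalences between the two approaches rely on averaging over a compact group, but non-stationary dynamics often drift along non-compact groups. We characterize when augmentation can replace equivariance for arbitrary groups. If the sequential Rademacher complexity of a model class vanishes, one penalized estimator, which is never told the group, converges under augmentation to the equivariant estimator, uniformly on the whole state space. Otherwise, every learner fails on a local copy of the class. When augmentation works, the number of transformations needed is bounded by i.i.d. complexities alone. Finally, for ReLU networks on a Lorentz-equivariant system, every augmentation distribution leaves excess forecasting risk $1-o(1)$, while an equivariant model attains $1/T$.

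## 1 Introduction

There are two standard ways to give a neural network a known symmetry. Equivariant networks restrict the model to functions that respect it. Data augmentation leaves the model unrestricted and trains on transformed copies of the samples. Augmentation is easier to use, since one learning algorithm serves every group. The question is what this convenience costs.

Wang, Walters and Yu (2022) raised this question for forecasting non-stationary, non-mixing dynamics. They compared upper bounds based on sequential Rademacher complexity, which favored equivariant networks, and left lower bounds open. Their augmentation uses a finite group. Translations, scalings and boosts form non-compact groups, which have no uniform distribution and can carry a trajectory far from any finite augmented dataset.

Existing equivalence results use an invariant average. For compact groups, this underlies the analyses of Chen et al. (2020) and Lyle et al. (2020), and the equivariance of augmented ensembles (Gerken and Kessel, 2024; Nordenfors and Flinth, 2024). Sampled augmentation has been analyzed for finite-dimensional spaces with compact groups (Tahmasebi et al., 2026), for optimization with finite groups (Tahmasebi and Weber, 2026), and for polynomial models (Klintebäck et al., 2026). Orbanz (2024) obtains invariant minimizers for amenable groups, which exclude the Lorentz group. Zhou et al. (2026) discuss why averaging fails in the non-compact case. Shao et al. (2022) study a different question, the i.i.d. sample complexity of learning with known invariances.

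We show that assumptions on the group can be replaced by one assumption on the model class, online learnability, and that this assumption is necessary. The closest result in spirit is due to Montasser et al. (2021), who show that online learnability characterizes robust binary classification with an attack oracle. That oracle finds the learner's mistakes, and the number of queries must grow with the Littlestone dimension. Our augmentations can be drawn without looking at the learner or the data, and their number need not grow with that dimension.

The proofs adapt several established ideas:

- Uniformly convex functions built from martingales or trees (Pisier, 1975; Srebro et al., 2011; Grelier and Raja, 2021).
- Ergodic and fixed-point theorems for weakly compact convex sets (Birkhoff, 1939; Ryll-Nardzewski, 1967; Grelier and Raja, 2023).
- Shelah's link between trees, thresholds and the counting of cuts (see Hodges, 1997; Alon et al., 2019).

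Our contributions are:

- We characterize when augmentation can replace equivariance (Theorem 3.2). The positive direction holds in supremum norm and assumes no stationarity, mixing or symmetry of the data.
- We bound the number of transformations by the product of two i.i.d. sample complexities. For linear predictors this gives $O(\varepsilon^{-4})$, which is optimal among rotation-equivariant learners (Theorem 3.5).
- We prove forecasting lower bounds that separate the two approaches. One covers all learners (Theorem 3.6). The other covers ReLU networks with unlimited, data-dependent augmentation (Theorem 3.7).

## 2 Background

### 2.1 Complexity Measures for Time Series

Let $\mathcal X$ be a set and $\mathbb B$ the closed Euclidean unit ball of $\mathbb R^d$. A *dataset* $D$ is a finite list of samples $(x_i,y_i)\in\mathcal X\times\mathbb B$ with weights $q_i\ge0$ summing to one. In forecasting, $x_i$ is a window of an observed trajectory and $y_i$ is the next state or an observable. The empirical risk is
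$$L_D(f)=\sum_i q_i\,|f(x_i)-y_i|^2 .$$

Let $\mathcal H$ be a nonempty class of maps $\mathcal X\to\mathbb B$, and write $\|f\|_\infty=\sup_x|f(x)|$. Let $\mathcal F$ be the closed convex hull of $\mathcal H$ in the topology of pointwise convergence. It consists of ensembles and their limits, and is compact by Tychonoff's theorem. For $z=(x,v)$ with $v\in\mathbb R^d$ a unit vector, write $f(z)=\langle v,f(x)\rangle$.

**Definition 2.1 (Rademacher Complexities).** For independent uniform signs $\sigma_t$, let
$$\mathcal R_n^{sq}=\sup_{\mathbf z}\ \mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{t=1}^n\sigma_t\,h\big(z_t(\sigma_1,\dots,\sigma_{t-1})\big)\Big|,$$
where $\mathbf z$ ranges over binary trees of depth $n$. The classical complexity $\mathcal R_n\le\mathcal R_n^{sq}$ restricts each $z_t$ to be constant. The dual complexity is
$$\mathcal R_n^*=\sup_{h_1,\dots,h_n\in\mathcal H}\mathbb E\Big\|\frac1n\sum_{t=1}^n\sigma_th_t\Big\|_\infty .$$
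Following Rakhlin et al. (2015b), we call $\mathcal H$ *online learnable* if $\mathcal R_n^{sq}\to0$.

By convexity and lower semicontinuity, replacing $\mathcal H$ by $\mathcal F$ changes none of these quantities. Uniformly Lipschitz networks on a bounded Euclidean domain are online learnable. So are norm balls of bounded kernels on any domain. Thresholds on the line are not, although they satisfy $\mathcal R_n\to0$.

**Definition 2.2 (Local Copy).** A class $\mathcal H'$ on a set $\mathcal X'$ is a *local copy* of $\mathcal H$ if each of its finite tables of values can be approximated in $\mathcal H$. That is, for all $h_1',\dots,h_k'\in\mathcal H'$, $x_1',\dots,x_k'\in\mathcal X'$ and $\eta>0$, there are $h_i\in\mathcal H$ and $x_j\in\mathcal X$ with $|h_i(x_j)-h_i'(x_j')|\le\eta$ for all $i,j$.

Every class is a local copy of itself. The complexities above are determined by finite tables, so passing to a local copy cannot increase them.

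### 2.2 Equivariance and Augmentation

**Definition 2.3 (Symmetry).** A transformation $g$ consists of a bijection of $\mathcal X$ and an orthogonal map of $\mathbb R^d$, both written $g$. It acts on functions by $(gf)(x)=g\,f(g^{-1}x)$. It is a *symmetry* of $\mathcal H$ if $g\mathcal H=\mathcal H$. Given a group $G$ of symmetries, $f$ is *equivariant* if $gf=f$ for all $g\in G$. We write $\mathcal H_G$ and $\mathcal F_G$ for the equivariant members of $\mathcal H$ and $\mathcal F$.

**Definition 2.4 (Data Augmentation).** For a list $S=(g_1,\dots,g_K)$ in $G$, the dataset $SD$ consists of $K$ consecutive blocks. Block $k$ contains the samples $(g_kx_i,g_ky_i)$ with weights $q_i/K$. Thus
$$L_{SD}(f)=\frac1K\sum_{k=1}^KL_D(g_k^{-1}f).$$

A *learner* is any map $\mathcal A$ from datasets to functions $\mathcal X\to\mathbb R^d$. It may depend on $\mathcal H$, but it receives information about $G$ only through the data.

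**Definition 2.5 (Augmentable Class).** A learner *$\varepsilon$-matches equivariance* on $(G,D)$ with the list $S$ if some $G$-equivariant function $f$ satisfies
$$\|\mathcal A(SD)-f\|_\infty\le\varepsilon\qquad\text{and}\qquad L_D(f)\le\inf_{h\in\mathcal H_G}L_D(h)+\varepsilon .$$
The class is *augmentable* if, for each $\varepsilon>0$, one learner achieves this for every group $G$ of symmetries and every dataset $D$, with some finite list $S$ in $G$.

We use the supremum norm because a non-stationary trajectory may later visit any state.

## 3 When Augmentation Replaces Equivariant Nets

We first define the two estimators, then state the characterization and examine each side of it. Proofs are in the Appendix.

### 3.1 Penalized Empirical Risk Minimizers

**Lemma 3.1.** If $\mathcal H$ is online learnable, there is a convex, lower semicontinuous penalty $\Psi:\mathcal F\to[0,1]$ that is invariant under all symmetries of $\mathcal H$ and has the following property. For each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that
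$$\|f-f'\|_\infty>\varepsilon\quad\Longrightarrow\quad\Psi\Big(\frac{f+f'}2\Big)\le\frac{\Psi(f)+\Psi(f')}2-\delta(\varepsilon).\tag{1}$$
If $\mathcal R^{sq}_{n_j}\le2^{-j-2}$ for $j\ge1$, one may take $\delta(2^{-j})=1/(j(j+1)n_j)$.

Any penalty with these properties may be used below. For the unit ball of a scalar kernel with $k(x,x)\le1$, the squared norm works with $\delta(\varepsilon)=\varepsilon^2/4$, so the penalty is ordinary weight decay. For $\lambda>0$ we compare:

- the augmented estimator $\ \hat f_S=\arg\min_{f\in\mathcal F}\ L_{SD}(f)+\lambda\Psi(f)$;
- the equivariant estimator $\ \hat f_E=\arg\min_{f\in\mathcal F_G}\ L_D(f)+\lambda\Psi(f)$.

The Appendix shows that $\mathcal F_G$ is nonempty. Both minimizers then exist by compactness and are unique by (1).

To sample from a countable group, fix a symmetric probability measure $\nu$ whose support generates it, and set
$$\mu_M=\frac1M\sum_{k=0}^{M-1}\nu^{*k}.$$
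A draw from $\mu_M$ is a product of a random number of random generators.

### 3.2 Characterization for Dynamics Forecasting

**Theorem 3.2.** A class $\mathcal H$ is online learnable if and only if every local copy of $\mathcal H$ is augmentable.

Local copies are needed because a complex class may happen to have no symmetries. The theorem says that, among conditions inherited by local copies, $\mathcal R_n^{sq}\to0$ is the weakest that guarantees augmentability. Its positive direction follows from a more precise statement.

**Theorem 3.3 (Convergence to the Equivariant Estimator).** Let $\mathcal H$ be online learnable, $G$ a countable group of its symmetries, and $D$ any dataset. There are numbers $\kappa_M\to0$ such that, if $S$ consists of $K$ independent draws from $\mu_M$, then for all $\varepsilon,\lambda>0$,
$$\mathbb P\big(\|\hat f_S-\hat f_E\|_\infty>\varepsilon\big)\le\frac{8d\,\mathcal R_K+4\kappa_M}{\lambda\,\delta(\varepsilon)} .$$

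Only $\kappa_M$ depends on the group and the data. It is reduced by composing more generators, which does not enlarge the training set. No amenability or growth condition is needed. For a separable topological group with $g\mapsto(gf)(x)$ continuous for all $f\in\mathcal F$ and $x$, one can use any countable dense subgroup.

**Corollary 3.4 (Forecasting).** In the setting of Theorem 3.3, for every realization of the observed time series, both
$$\sup_{x\in\mathcal X,\,y\in\mathbb B}\Big||\hat f_S(x)-y|^2-|\hat f_E(x)-y|^2\Big|\qquad\text{and}\qquad\sup_{g\in G}\|g\hat f_S-\hat f_S\|_\infty$$
tend to zero in probability as $K,M\to\infty$.

These quantities are at most $4\|\hat f_S-\hat f_E\|_\infty$ and $2\|\hat f_S-\hat f_E\|_\infty$. Thus every one-step risk guarantee for $\hat f_E$, under any distribution shift, transfers to augmentation in the limit. The second quantity is the equivariance error of Wang et al. (2022).

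### 3.3 Effect of Sequential Complexity

Sequential complexity decides whether augmentation works. Its size, however, does not enter the number of transformations needed. Say that a learner *commutes with symmetries* if $\mathcal A(gD)=g\mathcal A(D)$ for every symmetry $g$ of $\mathcal H$.

**Theorem 3.5 (Number of Transformations).**

(a) Let $\mathcal H$ be online learnable, and suppose $8d\,\mathcal R_m<\varepsilon$ and $2\mathcal R^*_B<\varepsilon$. Then one learner, commuting with symmetries, $\varepsilon$-matches equivariance with a list of $mB$ transformations, for every countable group of symmetries and every dataset.

(b) Let $\mathcal H$ consist of the linear functionals of norm at most one on the unit ball of $\ell^2$, and let $\varepsilon\le1/10$. There are an action of $\mathbb Z$ and a two-point dataset on which every learner commuting with symmetries needs more than $9\cdot10^{-4}\,\varepsilon^{-4}$ transformations.

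In (b), all three complexities are at most $n^{-1/2}$, so (a) gives the matching order $\varepsilon^{-4}$. For a binary class with VC dimension $v$ and dual VC dimension $v^*$, part (a) gives $O((1+v)(1+v^*)\varepsilon^{-4})$ whenever the Littlestone dimension is finite, however large it is.

Without online learnability, no finite number of transformations suffices, even for deterministic dynamics and $G=\mathbb Z$.

**Theorem 3.6 (Lower Bound for All Learners).** Suppose $\mathcal H$ is not online learnable. Then there are $u_-\ne u_+$ in $\mathbb B$ such that the step functions on $\mathbb Q$,
$$h_c(x)=\begin{cases}u_-,&x<c,\\u_+,&x\ge c,\end{cases}\qquad c\in\mathbb R,$$
form a local copy of $\mathcal H$.

For every learner, this class has a symmetry $\tau$, acting trivially on outputs, and an invariant member $h_c$ with the following property. Observe $h_c$ along the trajectories $a_t=\tau^t(0)$ and $b_t=\tau^t(1)$ for any finite time, use uniform weights, and augment by any finite list of powers of $\tau$. The learner's output then errs by at least $|u_+-u_-|/2$ at $a_t$ or $b_t$, for a set of times $t$ of lower density at least $1/2$.

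In contrast, any invariant function that fits the two observations at time zero is exact at all times.

The action in Theorem 3.6 is chosen against the learner. The next separation uses a standard group and architecture, and survives infinite augmentation. The Lorentz group $G=SO^+(1,3)$ acts on momentum–spin pairs $x=(p,s)\in\mathbb R^4\times\mathbb R^4$, and trivially on scalar outputs.

**Theorem 3.7 (Lorentz Dynamics).** For each $T\ge5$, there is a deterministic Lorentz-equivariant system with a $T$-periodic observed trajectory $X_t\in\mathbb R^8$ for which the following holds. Let $Y_t=a+\xi_t$, with $a\in\mathbb R$ unknown and $\xi_t$ independent uniform signs. Train on $(X_t,Y_t)_{t\le T}$.

(a) Least squares over any class of invariant functions containing the constants has expected excess risk $1/T$, at every future time and in every frame.

(b) Let $\mu$ be any probability measure on $G$, possibly depending on the data. Suppose the $\mu$-augmented empirical risk of $\hat f$ is at most $\eta$ above the infimum over two-layer ReLU networks of width $2T$, where $\eta\le1-4/T$. Then its excess risk over the next period satisfies
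$$\frac1T\sum_{t=T+1}^{2T}\int\big(\hat f(gX_t)-a\big)^2\,d\mu(g)\ \ge\ \Big(1-\sqrt{4/T+\eta}\Big)^2 .$$
The same bound holds on the untransformed trajectory for the test-time average $x\mapsto\int\hat f(gx)\,d\mu(g)$.

The trajectory describes a fast particle moving around a ring. Its longitudinal polarization is not Lorentz invariant, but a change of frame can appreciably alter it at only one of the $T$ positions. A single network can therefore use polarization to memorize the noise in all frames at once.

## 4 Conclusion

Online learnability determines when transformed data can replace a symmetry constraint. When it holds, augmentation reproduces the equivariant estimator for any group preserving the class. When it fails, the gap between the two can persist, including for ordinary ReLU networks.

These results are statistical. The general penalty need not be efficiently computable, and our estimators optimize over ensembles rather than a particular weight-tied architecture. We also give no rate for $\kappa_M$, which depends on the action. Efficient penalties for deep networks and rates for specific Lie groups remain open.

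## A Appendix

### A.1 Proof of Lemma 3.1

A *splitting* of $f\in\mathcal F$ is a finite complete binary tree of functions $f_w\in\mathcal F$, with root $f$, such that $f_w=(f_{w+}+f_{w-})/2$ at each internal node. Call $w$ *$\varepsilon$-wide* if $\|f_{w+}-f_{w-}\|_\infty>\varepsilon$. Let $V_\varepsilon(f)$ be the supremum, over splittings of $f$, of the expected number of wide nodes on a uniformly random path. We claim that
$$\mathcal R_n^{sq}\le\varepsilon/4\quad\Longrightarrow\quad V_\varepsilon\le n\ \text{ on }\mathcal F.\tag{2}$$

Fix a splitting. At each wide node choose $z_w$ with $f_{w+}(z_w)-f_{w-}(z_w)>\varepsilon$. Let $\sigma$ be a random path and $f_\sigma$ its leaf. Let $I$ contain the first $n$ times $t$ at which $\sigma_{<t}$ is wide, or all such times if there are fewer. The event $t\in I$ depends only on $\sigma_{<t}$, and the functions along the path form a martingale. Hence
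$$\frac\varepsilon2\,\mathbb E|I|\le\mathbb E\sum_{t\in I}\sigma_tf_\sigma(z_{\sigma_{<t}})\le\mathbb E\sup_{h\in\mathcal F}\Big|\sum_{t\in I}\sigma_th(z_{\sigma_{<t}})\Big|\le n\mathcal R_n^{sq}.$$

For the last inequality, draw the signs at times in $I$ successively from one i.i.d. sequence, and all other signs from an independent sequence. Conditionally on the second sequence, the selected points form a tree of depth at most $n$ in the first. Pad its short paths with arbitrary points. The added terms have conditional mean zero, so by Jensen's inequality they cannot decrease the expected supremum.

Thus $\mathbb E|I|\le n/2$ and $\mathbb P(|I|=n)\le1/2$. Let $W_k\le k$ be the supremum of the expected wide count over all splittings of depth at most $k$, with any root. After its $n$th wide node, a path enters another such splitting. Therefore $W_k\le n/2+W_k/2$, which proves (2).

Splittings of $f$ and $f'$ can be padded to equal depth by trivial splits and joined under a new root. This gives
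$$V_\varepsilon\Big(\frac{f+f'}2\Big)\ge\frac{V_\varepsilon(f)+V_\varepsilon(f')}2+\mathbf 1\{\|f-f'\|_\infty>\varepsilon\}.$$
Consequently
$$\Psi_0=1-\sum_{j\ge1}\frac{V_{2^{-j}}}{j(j+1)n_j}$$
takes values in $[0,1]$, is midpoint convex, and satisfies (1) with the stated $\delta$.

Let $\Psi$ be the lower semicontinuous envelope of $\Psi_0$. Given $f,f'$, choose a net $(f_\alpha,f'_\alpha)\to(f,f')$ with $\Psi_0(f_\alpha)\to\Psi(f)$ and $\Psi_0(f'_\alpha)\to\Psi(f')$. The condition $\|f-f'\|_\infty>\varepsilon$ is open in the pointwise topology, so both midpoint convexity and (1) pass to $\Psi$. Lower semicontinuity and midpoint convexity imply convexity. Finally, symmetries act on $\mathcal F$ by affine isometric homeomorphisms, so they preserve every step of the construction. ∎

By (1), $\Psi$ is strictly convex. By lower semicontinuity, Jensen's inequality for $\Psi$ extends to countable convex combinations.

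### A.2 Averaging over an Arbitrary Countable Group

Assume $\mathcal H$ is online learnable and $G$ is countable. Define
$$Pf=\sum_g\nu(g)\,gf,\qquad A_Mf=\frac1M\sum_{k<M}P^kf=\sum_g\mu_M(g)\,gf .$$
These commuting linear operators are contractions in $\|\cdot\|_\infty$, preserve $\mathcal F$, and do not increase $\Psi$. Telescoping gives
$$\|A_MP^kf-A_Mf\|_\infty\le2k/M\qquad(f\in\mathcal F).\tag{3}$$

**Lemma A.1.** There is a map $\Pi:\mathcal F\to\mathcal F_G$ with $\Psi(\Pi f)\le\Psi(f)$ such that, as $M\to\infty$:

(a) $\|A_Mf-\Pi f\|_\infty\to0$ for each $f\in\mathcal F$;

(b) $\sup_{f\in\mathcal F}|A_Mf(x)-\Pi f(x)|\to0$ for each $x\in\mathcal X$.

*Proof.* (a) We follow Birkhoff's argument. Let $C$ be the convex hull of $\{P^kf:k\ge0\}$, and choose $h\in C$ with $\Psi(h)<\inf_C\Psi+\delta(\varepsilon)$. Since $A_Mh\in C$ and $\Psi(A_Mh)\le\Psi(h)$, property (1) forces $\|A_Mh-h\|_\infty\le\varepsilon$. By (3), $\|A_Mh-A_Mf\|_\infty\to0$. Hence $\limsup_M\|A_Mf-h\|_\infty\le\varepsilon$.

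Since $\varepsilon$ is arbitrary, $A_Mf$ is Cauchy. Its limit $u=\Pi f$ lies in $\mathcal F$ and satisfies $Pu=u$ and $\Psi(u)\le\Psi(f)$.

For $g$ in the support of $\nu$, put $\alpha=\nu(g)/2$ and write $u=Pu=\alpha\,gu+(1-\alpha)u'$. Here $u'$ is a countable convex combination of translates of $u$, so $\Psi(u')\le\Psi(u)=\Psi(gu)$. Strict convexity forces $gu=u'=u$. Thus $u\in\mathcal F_G$.

(b) Suppose instead that $|A_{M_j}f_j(x)-\Pi f_j(x)|\ge c>0$, with $M_j\to\infty$. Set $h_j=A_{M_j}f_j$. By (3), $\Pi h_j=\Pi f_j$. Passing to a subsequence, we may assume that there are $a,b\in\mathbb B$ with
$$|a-b|\ge c,\qquad h_j(x)\to a,\qquad|\Pi h_j(x)-b|<c/4\ \text{ for all }j.$$
For fixed $M$, (3) gives $\|A_Mh_j-h_j\|_\infty\le2M/M_j$, so $A_Mh_j(x)\to a$ as $j\to\infty$. For fixed $j$, part (a) gives $A_Mh_j(x)\to\Pi h_j(x)$ as $M\to\infty$.

We can therefore choose $j_1,N_1,j_2,N_2,\dots$ in turn so that
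$$|A_{N_i}h_{j_k}(x)-b|<c/4\quad(k\le i),\qquad|A_{N_i}h_{j_k}(x)-a|<c/4\quad(k>i).$$
Since $A_{N_i}$ is a linear contraction, every average of the $h_{j_k}$ with $k\le i$ is more than $c/2$ from every average with $k>i$. As in James (1972), the averages over dyadic blocks of $\{1,\dots,2^n\}$ form a splitting of depth $n$. All its internal nodes are $c/2$-wide, which contradicts (2) for large $n$. ∎

For $S=(g_1,\dots,g_K)$, put $A_Sf=K^{-1}\sum_kg_k^{-1}f$ and
$$\Delta(S)=\sum_iq_i\sup_{f\in\mathcal F}|A_Sf(x_i)-\Pi f(x_i)|,\qquad\kappa_M=\sum_iq_i\sup_{f\in\mathcal F}|A_Mf(x_i)-\Pi f(x_i)|.$$
Lemma A.1(b) gives $\kappa_M\to0$.

**Lemma A.2.** Every $f\in\mathcal F$ satisfies
$$L_D(\Pi f)\le L_{SD}(f)+4\Delta(S).\tag{4}$$
If $S\sim\mu_M^{\otimes K}$, then $\mathbb E\Delta(S)\le2d\,\mathcal R_K+\kappa_M$.

*Proof.* Convexity gives $L_D(A_Sf)\le L_{SD}(f)$. The squared loss is $4$-Lipschitz on $\mathbb B$, which yields (4).

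For $z=(x,v)$, write $gz=(gx,gv)$. Then $A_Sf(z)=K^{-1}\sum_kf(g_kz)$, and its mean is $A_Mf(z)$ because $\mu_M$ is symmetric. Symmetrization gives $\mathbb E\sup_f|A_Sf(z)-A_Mf(z)|\le2\mathcal R_K$. Sum over the $d$ coordinate directions and apply the triangle inequality. ∎

### A.3 Proof of Theorem 3.3

Write $J=L_D+\lambda\Psi$, $J_S=L_{SD}+\lambda\Psi$ and $J^*=J(\hat f_E)$. Equivariance gives $J_S(\hat f_E)=J^*$, so $J_S(\hat f_S)\le J^*$. By (4) and Lemma A.1, every $f\in\mathcal F$ satisfies
$$J_S(f)\ge J(\Pi f)-4\Delta(S)\ge J^*-4\Delta(S).$$
If $\|\hat f_S-\hat f_E\|_\infty>\varepsilon$, then by (1) their midpoint has $J_S\le J^*-\lambda\delta(\varepsilon)$. Hence $4\Delta(S)\ge\lambda\delta(\varepsilon)$. Markov's inequality and Lemma A.2 complete the proof. ∎

### A.4 Proof of Theorem 3.5

(a) We sample twice, using first the primal and then the dual complexity, as in Moran and Yehudayoff (2016). Put $\lambda=(\varepsilon-8d\,\mathcal R_m)/2$. The learner splits its input into $B$ consecutive equal parts, renormalizes their weights, minimizes the penalized risk on each, and averages the results. On inputs that cannot be split this way, it uses a single part. Uniqueness of minimizers and invariance of $\Psi$ show that it commutes with symmetries.

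Choose $M$ with $4\kappa_M\le\lambda$. By Lemma A.2, some $S=(g_1,\dots,g_m)$ has $4\Delta(S)\le8d\,\mathcal R_m+\lambda$. Since $0\le\Psi\le1$, we have $L_{SD}(\hat f_S)\le\min_{\mathcal F_G}L_D+\lambda$. Thus (4) gives
$$L_D(\Pi\hat f_S)\le\min_{\mathcal F_G}L_D+\varepsilon .$$

Next choose $N$ with $\|A_N\hat f_S-\Pi\hat f_S\|_\infty\le\varepsilon-2\mathcal R_B^*$. Draw $g'_1,\dots,g'_B$ independently from $\mu_N$, and augment by the $mB$ products $g'_bg_k$, grouped by $b$. The learner outputs $B^{-1}\sum_bg'_b\hat f_S$. By symmetrization, its expected distance from $A_N\hat f_S$ is at most $2\mathcal R_B^*$. For some realization, the output is therefore within $\varepsilon$ of the equivariant function $\Pi\hat f_S$.

(b) Take an orthonormal basis $w,(e_k)_{k\in\mathbb Z}$. Let $\tau$ fix $w$, send $e_k$ to $e_{k+1}$, and act trivially on outputs. Put $\eta=5\varepsilon\le1/2$ and
$$x_k=\eta w+\sqrt{1-\eta^2}\,e_k .$$
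Let $D$ consist of $(x_0,1)$ and $(-x_0,-1)$ with equal weights. The invariant predictor $\langle w,\cdot\rangle$ has risk $(1-\eta)^2$.

Suppose the learner succeeds using powers $\tau^k$ with $k\in I$, where $|I|\le(1-\eta^2)^2/\eta^4$. Let $\hat f$ be its output, let $f$ be the invariant function from Definition 2.5, and put $o(x)=(\hat f(x)-\hat f(-x))/2$. Convexity gives
$$\Big(1-\frac{f(x_0)-f(-x_0)}2\Big)^2\le L_D(f)\le(1-\eta)^2+\varepsilon\le(1-\eta+\varepsilon)^2 .$$
Invariance of $f$ then implies $o(x_k)\ge\eta-2\varepsilon=3\varepsilon$ for every $k$.

Let $V$ be the span of $\{x_k:k\in I\}$. Orthogonal maps fixing $V$ pointwise fix the augmented dataset, and hence fix $\hat f$. Two distinct unit vectors with the same projection onto $V$ are exchanged by such a reflection, so $\hat f$ agrees on them.

Choose $j\notin I$. The bound on $|I|$ allows us to choose $c$ so that
$$x'=\eta w-\frac{\eta^2}{\sqrt{1-\eta^2}}\sum_{k\in I}e_k+c\,e_j$$
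is a unit vector. It is orthogonal to $V$, so $o(x')=0$. Since $\hat f$ is within $\varepsilon$ of an invariant function, $o(\tau^kx')\le2\varepsilon$ for all $k$.

For large $k$, both $\tau^kx'$ and $x_k$ have inner product $\eta^2$ with every $x_i$, $i\in I$. Hence $o(\tau^kx')=o(x_k)\ge3\varepsilon$, a contradiction. Therefore $|I|>(1-\eta^2)^2/\eta^4\ge9\cdot10^{-4}\varepsilon^{-4}$. ∎

### A.5 Proof of Theorem 3.6

A tree $\mathbf z$ is *$\gamma$-shattered* if there are real witnesses $s_t(\sigma_{<t})$ such that, for each path $\sigma$, some $h\in\mathcal H$ satisfies
$$\sigma_t\big(h(z_t(\sigma_{<t}))-s_t(\sigma_{<t})\big)\ge\gamma\quad\text{for all }t.$$
We use Theorem 1 of Rakhlin et al. (2015a): the sequential Rademacher complexity of a $[-1,1]$-valued class tends to zero if and only if, for each $\gamma>0$, its $\gamma$-shattered trees have bounded depth. Their definition omits our absolute value, which changes the complexity by at most a factor of two and an additive $n^{-1/2}$. Thus, for some $\gamma>0$, the class $\mathcal H$ shatters arbitrarily deep trees.

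**Step 1: Extracting step functions.** This is a vector-valued form of Hodges' argument. For scalar versions, see Jung et al. (2020) and Daskalakis and Golowich (2022).

Suppose a complete binary tree with $k_1+\dots+k_r$ levels is colored with $r$ colors. Then for some $i$ it contains a complete subtree of color $i$ with $k_i$ levels, embedded so as to preserve left and right descendants. This is trivial if some $k_i=0$. Otherwise, reduce the $k_i$ of the root's color by one and apply induction to both child trees. Either one of them supplies another color, or the two subtrees join at the root. Embedded subtrees of shattered trees are shattered.

Partition $\mathbb B$ into finitely many cells of diameter at most $\eta$. We claim that any sufficiently deep shattered tree contains states $x_1,\dots,x_k$ for which some $h_1,\dots,h_k\in\mathcal H$ satisfy
$$|h_i(x_j)-h_i(x_i)|\le\eta,\qquad|h_j(x_i)-h_i(x_i)|\ge\gamma\qquad(i<j).\tag{5}$$

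Pick any $h_1$, color each node $(x,v)$ by the cell of $h_1(x)$, and take a deep monochromatic subtree. Let its root be $z=(x_1,v)$, with witness $s$. Choose a sign $\sigma$ with $\sigma(h_1(z)-s)\le0$. The subclass $\{h:\sigma(h(z)-s)\ge\gamma\}$ shatters the child subtree on side $\sigma$. Each of its members differs from $h_1$ by at least $\gamma$ at $x_1$. Induction on $k$ within this subclass and subtree proves (5).

Now color each pair $i<j$ by the cells of $h_i(x_i)$ and $h_j(x_i)$. Ramsey's theorem gives arbitrarily long monochromatic subsequences. After relabeling and dropping the last index, we have
$$|h_i(x_j)-u_+|\le2\eta\quad(i\le j),\qquad|h_i(x_j)-u_-|\le\eta\quad(i>j),$$
where $u_+=h_1(x_1)$ and $u_-=h_2(x_1)$ are at least $\gamma$ apart. By compactness of $\mathbb B^2$, one fixed pair $u_-\ne u_+$ admits such arrays of every length and accuracy.

Given rationals $r_1<\dots<r_k$, take an array of length $k+1$. Match $r_j$ with $x_j$, and match the step at $c$ with $h_i$ for $i=1+|\{j:r_j<c\}|$. This shows that the step functions form a local copy.

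**Step 2: Choosing the dynamics.** Start with $[a_0,b_0]=[0,1]$. Obtain $[a_t,b_t]$ by choosing the second or third quarter of $[a_{t-1},b_{t-1}]$ with a fair coin. The endpoints are rational and converge strictly monotonically to a point $c$.

Fix a function $f:\mathbb Q\to\mathbb R^d$. At the midpoint of $[a_{t-1},b_{t-1}]$, its value is at least $\rho=|u_+-u_-|/2$ from one of $u_-,u_+$. That midpoint becomes $a_t$ or $b_t$ with equal probability. Given the past, the event
$$|f(a_t)-u_-|\ge\rho\quad\text{or}\quad|f(b_t)-u_+|\ge\rho$$
therefore has probability at least $1/2$. By the strong law for bounded martingale differences, these events almost surely have lower density at least $1/2$.

There are only countably many uniformly weighted datasets in $\mathbb Q\times\{u_-,u_+\}$. We can thus fix one sequence of coins for which this conclusion holds for the learner's output on every such dataset.

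Set $a_{-t}=-t$ and $b_{-t}=1+t$ for $t\ge1$. Define $\tau(a_t)=a_{t+1}$ and $\tau(b_t)=b_{t+1}$ for $t\in\mathbb Z$, interpolate linearly, and set $\tau(c)=c$. This is an increasing homeomorphism of $\mathbb R$ that maps $\mathbb Q$ onto itself. It sends the step at $c'$ to the step at $\tau(c')$, so it is a symmetry fixing $h_c$. Every finite augmentation of the observations is one of the datasets above. ∎

### A.6 Proof of Theorem 3.2

Suppose $\mathcal H$ is online learnable. Its local copies are also online learnable, so it suffices to prove that $\mathcal H$ is augmentable. Use the penalized learner with $\lambda=\varepsilon$, and fix $G$ and $D$.

For each countable subgroup $G'\le G$, consider $\min_{\mathcal F_{G'}}(L_D+\lambda\Psi)$. This quantity is bounded and nondecreasing in $G'$. Its supremum is attained at the countable subgroup $G_0$ generated by a maximizing sequence. Adding any $g\in G$ to $G_0$ leaves the minimum unchanged, so by uniqueness it leaves the minimizer unchanged. That minimizer is therefore fixed by all of $G$, and equals $\hat f_E$.

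Since $0\le\Psi\le1$, we have $L_D(\hat f_E)\le\inf_{\mathcal H_G}L_D+\varepsilon$. Theorem 3.3, applied to $G_0$ with $K$ and $M$ large, supplies a list $S$ with $\|\hat f_S-\hat f_E\|_\infty\le\varepsilon$.

Conversely, suppose $\mathcal H$ is not online learnable. Take the local copy from Theorem 3.6 and the equally weighted samples $(0,u_-)$ and $(1,u_+)$. A learner that $\varepsilon$-matches equivariance has error at most $\varepsilon+\sqrt{2\varepsilon}$ on both entire orbits. For small $\varepsilon$, this contradicts Theorem 3.6. ∎

### A.7 Proof of Theorem 3.7

Choose $r$ with $\sinh r=6T^3$. For $1\le t\le T$, let $e_t=(\cos\frac{2\pi t}T,\sin\frac{2\pi t}T,0)$ and $c_t=t/T$. Define $X_t=(p_t,s_t)$ by
$$p_t=(\cosh r,\ e_t\sinh r),\qquad s_t=c_t(\sinh r,\ e_t\cosh r)+\sqrt{1-c_t^2}\,(0,0,0,1),$$
and extend periodically.

In signature $(+,-,-,-)$, we have $\langle p_t,p_t\rangle=1$, $\langle s_t,s_t\rangle=-1$ and $\langle p_t,s_t\rangle=0$. Boosting $p_t$ to rest and then rotating $s_t$ shows that all $X_t$ lie in one orbit. Write $X_t=\Lambda_tX_1$ with $\Lambda_t\in G$ periodic. The trajectory is generated by
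$$(\Lambda,t)\mapsto(\Lambda\Lambda_t^{-1}\Lambda_{t+1},\ t+1)\quad\text{on }G\times\mathbb Z/T\mathbb Z,$$
with observation $\Lambda X_1$. Both maps commute with the left action of $G$.

(a) Invariant functions are constant on this orbit. Least squares therefore predicts $T^{-1}\sum_{t\le T}Y_t$, whose mean squared distance from $a$ is $1/T$.

(b) Fix $g\in G$, and write $x^0$ for the time component of a four-vector $x=(x^0,\vec x)$. There are $w\ge1$ and $v\in\mathbb R^3$ with $|v|<1$ such that $(gx)^0=w(x^0-v\cdot\vec x)$. With $\beta_t=v\cdot e_t$, direct calculation gives
$$\left|\frac{(gs_t)^0}{(gp_t)^0}-c_t\right|=\frac{\big|c_te^{-r}(1+\beta_t)+v_3\sqrt{1-c_t^2}\big|}{\cosh r-\beta_t\sinh r}\le\frac3{(1-\beta_t)\sinh r}.$$
At most one $t\in\{1,\dots,T\}$ has $\beta_t>\cos(\pi/T)$. For all other $t$, we have $1-\beta_t\ge2/T^2$, and therefore
$$\left|\frac{(gs_t)^0}{(gp_t)^0}-\frac tT\right|\le\frac1{4T}.\tag{6}$$

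Let $\phi(z)=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$, and define
$$\phi_j(p,s)=\phi\big(4Ts^0-(4j+2)p^0\big),\qquad f=Y_1+\sum_{j=1}^{T-1}(Y_{j+1}-Y_j)\phi_j .$$
This network has $2(T-1)$ hidden units and does not depend on $g$. Since $(gp_t)^0\ge1$, inequality (6) gives $\phi_j(gX_t)=\mathbf 1\{j<t\}$, so $f(gX_t)=Y_t$.

At the possible exceptional time, the numbers $\phi_j(gX_t)\in[0,1]$ are still nonincreasing in $j$. Hence $f(gX_t)$ is a convex combination of the labels, and its error is at most $2$. Thus
$$\sup_{g\in G}\ \frac1T\sum_{t=1}^T\big(f(gX_t)-Y_t\big)^2\le\frac4T .$$

It follows that $\hat f$ has augmented empirical risk at most $4/T+\eta$, whatever $\mu$ is. Since $|Y_t-a|=1$, the triangle inequality in $L^2(\mu\otimes\mathrm{Unif}\{1,\dots,T\})$ gives
$$\|\hat f(gX_t)-a\|_{L^2}\ge1-\sqrt{4/T+\eta}.$$
Periodicity turns this into the stated forecasting bound. By Jensen's inequality, the test-time average has unaugmented empirical risk at most $4/T+\eta$, so the same argument applies to it. ∎
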